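# Surplus Embedding Dimensions and the Critical Width of Barlow Twins

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed training set, the neural tangent kernel (NTK) of a Barlow Twins network is known to freeze as the width grows. We ask whether more data can unfreeze it. We consider two-layer tanh networks of width $M$, trained on $N$ positive pairs from a latent class model that has fewer classes than the embedding has dimensions. For Gaussian initialization with a sufficiently small constant variance in the output layer, we prove a phase transition at $M\approx\sqrt N$. If $M\ge\sqrt N\log^5N$, gradient flow reaches zero loss and the NTK is asymptotically constant for all time, although the network may have far fewer parameters than samples. If $M\ll\sqrt N/\log^5N$, the NTK diverges. The cause is that the surplus dimensions are filled with amplified sampling noise. The main tool is a ratio of determinants that is monotone under the linearized dynamics.

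## 1 INTRODUCTION

Non-contrastive self-supervised learning trains an embedding $f:\mathbb R^d\to\mathbb R^K$ on pairs $(x,x^+)$ of related inputs. Barlow Twins (Zbontar et al., 2021) asks the cross-moment matrix of $f(x)$ and $f(x^+)$ to be the identity. It therefore demands $K$ uncorrelated features that the two views share. The dimension $K$ is usually chosen large, without knowing how many such features exist.

Fleissner, Anil and Ghoshdastidar (2025) proved that, under conditions at initialization, the NTK of this problem becomes constant as the width $M$ tends to infinity with the sample size $N$ fixed. The width their proof requires grows rapidly with $N$, whereas their experiments show little dependence on $N$. This leads to our question. *If the loss demands more shared features than the data have, can a larger sample force a wide network out of the kernel regime, and at what width?*

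We show that it can, and that the critical width is $\sqrt N$ up to logarithms. In the surplus directions, the two views are correlated only through a sampling error of size $N^{-1/2}$. The cross-moments are quadratic in $f$, so the network compensates by growing to size $N^{1/4}$. Its weights travel about this far, and they start at norm $\sqrt M$.

The difficult part is to show that gradient flow travels no farther. It passes through a sequence of saddles, the sampling error has arbitrarily small eigenvalues, and signal and noise are fitted on time scales that differ by a factor of $\sqrt N$.

Sections 2 and 3 cover earlier work and notation. Section 4 states the theorem and the steps of its proof, and Section 5 explains the main idea in the linearized model. Section 6 draws consequences for generalization. Full proofs are in the appendix.

## 2 RELATED WORK

The closest work is Fleissner et al. (2025), whose model we adopt. They assume an initial loss bounded below one and a positive definite $2NK\times2NK$ kernel matrix. The first assumption fails when there are surplus dimensions, and the second forces $M\gtrsim N$. They give no lower bound on the width. Anil et al. (2024) study when the NTK is constant for contrastive losses. Simon et al. (2023) introduced the idealized loss, solved the linear model from aligned initialization, and described its stepwise dynamics. Bandara et al. (2023) observed that Barlow Twins overfits at large embedding dimension. Our data model is that of Arora et al. (2019).

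For supervised learning, the NTK goes back to Jacot et al. (2018). Interpolating generic labels in the kernel regime takes at least about as many parameters as samples (Montanari and Zhong, 2022). Under the cross-entropy loss, the NTK can move because the outputs grow with time (Yu et al., 2025); see Plenk et al. (2026) for conditions that prevent this. That the output scale separates lazy from non-lazy training is due to Chizat et al. (2019) and Geiger et al. (2020). In our setting the parametrization is fixed, and the sample size sets the scale.

Several of our tools have precedents. Sirignano and Spiliopoulos (2020) control the fluctuations of the neurons in negative Sobolev norms. Dyer and Gur-Ari (2020) and Huang and Yau (2020) found that the NTK changes at rate $1/M$ on fixed data. Log-determinant criteria appear in subspace learning (Miao and Hua, 1998). Our path length bounds follow Łojasiewicz's argument, and one of them resembles the monotonicity of the normalized margin (Lyu and Li, 2020).

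## 3 FORMAL SETUP

**Data.** Fix $d\ge2$ and $K\ge1$. There are finitely many classes $z$, with probabilities $\pi_z>0$ and laws $\mu_z$ on the unit sphere of $\mathbb R^d$. A positive pair consists of two independent draws from $\mu_z$ for one random class $z$. We assume that $\mu=\sum_z\pi_z\mu_z$ has infinite support. We observe $N$ independent pairs $(x_n,x_n^+)$.

**Network.** With $\phi=\tanh$, let
$$f(x)=\frac1{\sqrt M}\sum_{m=1}^Mw_m\phi(v_m^\top x),\qquad C=\frac1{2N}\sum_{n=1}^N\Big(f(x_n)f(x_n^+)^\top+f(x_n^+)f(x_n)^\top\Big).$$
The loss is $\mathcal L=|C-I|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. The weights start independently, with $w_m\sim\mathcal N(0,\sigma^2I_K)$ for some $\sigma\le1$ and $v_m\sim\gamma:=\mathcal N(0,I_d)$. Both layers follow $\dot\theta=-\nabla\mathcal L$. The flow is analytic, and it exists for all time because $\int_0^t|\dot\theta|\le\sqrt{t\mathcal L(0)}$. The NTK is
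$$\Theta_t(x,x')=\frac1M\sum_m\Big(\phi(v_m^\top x)\phi(v_m^\top x')I+w_mw_m^\top\phi'(v_m^\top x)\phi'(v_m^\top x')\,x^\top x'\Big),$$
and $\|\cdot\|_\infty$ denotes the supremum over unit vectors $x,x'$.

**Networks as functionals.** Put $\nu=N^{-1/2}$, $\lambda=\log N$ and $J=100dK$. For $p\in C_b^J(\mathbb R^d)$, let $\|p\|=\max_{|\alpha|\le J}\sup|\partial^\alpha p|$, and let $\|\cdot\|_*$ be the dual norm. For $\mathbb R^K$-valued objects, we also take the supremum over unit directions. We identify the network with the functional $f[p]=M^{-1/2}\sum_mw_mp(v_m)$.

The data enter only through the kernel
$$B(v,v')=\frac1{2N}\sum_n\Big(\phi(v^\top x_n)\phi(v'^\top x_n^+)+\phi(v^\top x_n^+)\phi(v'^\top x_n)\Big).$$
Its mean is $\sum_z\pi_z\,\mathbb E_{\mu_z}\phi(v^\top x)\,\mathbb E_{\mu_z}\phi(v'^\top x)$. We write this mean as $\ell(v)^\top\ell(v')$, where $\ell:\mathbb R^d\to\mathbb R^r$ has linearly independent components. Thus $r\ge0$ counts the shared features, and it is at most the number of classes. **Throughout, we assume that there are $k:=K-r\ge1$ surplus dimensions.**

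Define the sampling error $\Xi$ by $B=\ell^\top\ell+\nu\,\Xi$. For functionals $h,h'$, write $(Bh)(v)=h[B(\cdot,v)]$ and $B(h,h')=h'[Bh]$. We extend this entrywise to vectors, and use the same notation for $\Xi$. With $X=f[\ell^\top]\in\mathbb R^{K\times r}$,
$$C=XX^\top+\nu\,\Xi(f,f).\tag{1}$$
Put $A=I-C$ and $q=4A\,Bf$, a map from $\mathbb R^d$ to $\mathbb R^K$. Gradient flow reads
$$\dot w_m=\frac{q(v_m)}{\sqrt M},\qquad\dot v_m=\frac{\nabla(w_m^\top q)(v_m)}{\sqrt M},\qquad-\dot{\mathcal L}=|\dot\theta|^2=\sum_{i=1}^K\dot f_i[q_i].\tag{2}$$
In these terms, the infinite-width NTK is the inner product
$$\langle p,p'\rangle_\sigma=\int\big(pp'+\sigma^2\nabla p\cdot\nabla p'\big)\,d\gamma,$$
whose norm we denote by $\|\cdot\|_\sigma$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $M$, $N$ or $t$. They may depend on $d$, $K$, the data distribution, the failure probability $\epsilon$ and, unless stated otherwise, $\sigma$.

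## 4 MAIN RESULT

**Theorem 4.1 (The critical width is $\sqrt N$).** *For every $\epsilon>0$ there is $\sigma_0>0$ with the following property. For every fixed $\sigma\in(0,\sigma_0]$ there is $N_0$ such that, whenever $M,N\ge N_0$, the following hold with probability at least $1-\epsilon$.*

*(a) If $M\ge\sqrt N\log^5N$, then $\theta_t$ converges to a point of zero loss, and*
$$\sup_{t\ge0}\|\Theta_t-\Theta_0\|_\infty\lesssim\frac{\sqrt N\log N}{M},\qquad N^{1/4}\lesssim|\theta_\infty-\theta_0|\le\int_0^\infty|\dot\theta|\,dt\lesssim N^{1/4}\sqrt{\log N}.$$

*(b) If $M\le\sqrt N$, then the loss equals $k-\frac12$ at a finite time $T$, and*
$$\|\Theta_0\|_\infty\lesssim1,\qquad\|\Theta_T\|_\infty\gtrsim\Big(\frac{\sqrt N}{M\log^5N}\Big)^{1/2}.$$

For $M=\lceil N^\alpha\rceil$, the change of the NTK thus tends to zero if $\alpha>1/2$, and to infinity if $0<\alpha<1/2$. No eigengap and no lower bound on the spectrum of a kernel matrix is assumed.

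The proof has four ingredients. All of them hold on one event of probability at least $1-\epsilon$, constructed in Appendix A.1. The first says how much it costs to use a surplus dimension.

**Lemma 4.2 (Cost of fitting noise).** *If $\mathcal L(\theta)\le k-\frac12$, there is a unit vector $u$ with $\Xi(u^\top f,u^\top f)\ge1/(4k\nu)$. Moreover, $\|u^\top f\|_*\gtrsim N^{1/4}$ and $|\theta-\theta_0|\gtrsim N^{1/4}$.*

The surplus dimensions can be learned at different times. One output direction may have size $N^{1/4}$ while another is smaller by a power of $N$, so the linearization error has to be bounded separately in each direction. Define
$$Q_t=\int_0^tq_s\,ds,\qquad a_t=\int_0^t\|q_s\|\,ds,\qquad\eta_t=\frac{1+a_t}{\sqrt M},\qquad b_t(u)=|u|+\sup_{s\le t}\|u^\top Q_s\|.$$

**Lemma 4.3 (Directional linearization).** *Suppose $\eta_t\le1$. For all $u\in\mathbb R^K$, with constants independent of $\sigma$,*
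$$\|u^\top\dot f_t-\langle u^\top q_t,\cdot\rangle_\sigma\|_*\lesssim\eta_t\|u^\top q_t\|+M^{-1/2}b_t(u)\|q_t\|,\tag{3}$$
$$\|u^\top(f_t-f_0)-\langle u^\top Q_t,\cdot\rangle_\sigma\|_*\lesssim\eta_tb_t(u).\tag{4}$$
*In addition, $\|\Theta_t-\Theta_0\|_\infty\lesssim\eta_t^2$ and $\int_0^t|\dot\theta|\lesssim a_t$.*

The remaining two statements describe training, with $\sigma$, $M$ and $N$ as in the first sentences of Theorem 4.1.

**Proposition 4.4 (The surplus eigenvalues turn positive).** *There is a time $t_0\asymp\sqrt N$ at which $r$ eigenvalues of $C$ are $1+O(\nu)$ and the other $k$ are positive and $\asymp\nu$. Moreover, $a_{t_0}\lesssim1$ and $k-\mathcal L(t_0)\asymp\nu$.*

**Proposition 4.5 (The path is short).** *Suppose $M\ge\lambda^5$, and let*
$$t_1=\sup\{t\ge t_0:\ \mathcal L(t_0)-\mathcal L(t)\le K\nu M\lambda^{-5}\}.$$
*For $t\in[t_0,t_1)$ we have $\eta_t\le1$ and*
$$a_t\lesssim1+\lambda^{1/8}\sqrt{(\mathcal L(t_0)-\mathcal L(t))/\nu}.$$
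*If $t_1=\infty$, then $\mathcal L(t)\to0$.*

Part (a) follows directly. For part (b), we follow the flow past $t_1$ using an inequality that holds at every width. See Appendix A.6.

## 5 PROOF SKETCH FOR THE LINEARIZED MODEL

Consider a linear model with weights $W$ and a symmetric feature cross-moment matrix $\Gamma$. Then $C=W\Gamma W^\top$ and $\dot W=4AW\Gamma$. Let $G=WW^\top$.

**Lemma 5.1 (A monotone determinant).** *While $0\prec C\preceq I$, the ratio $\det C/\det G$ is nondecreasing.*

*Proof.* With $H=W\Gamma^2W^\top$, we have $\dot C=4(AH+HA)$ and $\dot G=8AC$. Hence
$$\frac d{dt}\log\frac{\det C}{\det G}=8\operatorname{tr}\big(AC^{-1}(H-CG^{-1}C)\big).$$
Both $AC^{-1}$ and $H-CG^{-1}C=W\Gamma(I-W^\top G^{-1}W)\Gamma W^\top$ are positive semidefinite. ∎

The ratio is the product of the eigenvalues of $G^{-1}C$. By (1), $r$ of these are $O(1)$ and the other $k$ are $O(\nu)$. Suppose the product has order $\nu^k$ at some time. From then on, no factor can fall below order $\nu$, so $G\preceq O(1/\nu)\,C$. This bounds the weights by $O(N^{1/4})$ through all later saddles, without identifying which eigenvectors are learned.

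Three changes are needed for the network. The initial function is approximated by an element of small kernel norm. The condition $C\preceq I$ can fail, so $\log\det C$ is replaced by a smoothed version of $-\sum_j|\log c_j|$, where the $c_j$ are the eigenvalues of $C$. Finally, Lemma 4.3 shows that the large directions do not disturb the small ones.

## 6 IMPLICATIONS FOR THE GENERALIZATION ERROR

The population cross-moment matrix is $XX^\top$, which has rank at most $r$. The population loss is therefore always at least $k$. By Theorem 4.1(a), a network can stay in the kernel regime and reach zero training loss on arbitrarily many pairs while keeping this gap.

The generalization bound of Fleissner et al. (2025) contains a term of order $R^4/N$, where $R$ is the distance the weights travel. Up to logarithms, gradient flow goes exactly to the radius at which that term stops decaying.

The learned representation also loses its invariance as the sample grows.

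**Corollary 6.1 (Zero loss with uncorrelated views).** *In the setting of Theorem 4.1(a), for large $N$ and with probability at least $1-2\epsilon$, the trained network satisfies*
$$0\le\frac{\mathbb E\,f(x)^\top f(x^+)}{\mathbb E\,|f(x)|^2}\le\frac{(\log N)^{O(1)}}{\sqrt N}.$$

The proof is in Appendix B. A single class corresponds to independent views. Hence, for $K\ge2$, these results also describe training on pairs that carry no shared information at all.

## 7 DISCUSSION

Whether a Barlow Twins network behaves like a kernel machine depends on the sample size as well as on the width. One surplus dimension is enough to place the boundary at $M\approx\sqrt N$.

**Initialization.** The scale $\sigma$ is independent of $M$ and $N$, but we need it to be small in terms of $\epsilon$. Smallness is used only in Proposition 4.4. We have not proved the theorem for arbitrary $\sigma$.

**The critical window.** The two regimes are separated by logarithmic factors. We expect that they can be removed, and that $M=c\sqrt N$ gives a mean-field limit driven by a Gaussian random kernel. We prove neither claim.

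**Scope.** We treat the unnormalized loss with $d$ and $K$ fixed. The normalization used in practice makes the loss scale invariant, so it needs a different analysis.

# Supplementary Materials

## A PROOFS FROM SECTION 4

### A.1 The good event

Put $\kappa=\lambda^{1/12}$. Let $\hat{\mathbb E}$ be the average over the $M$ initial neurons $(w,v)$, and $\mathbb E$ the corresponding Gaussian expectation. Write $\langle\cdot,\cdot\rangle_0$ for the inner product of $L^2(\gamma)$, and $\Pi$ for the projection onto the orthogonal complement of the components of $\ell$. The finite-rank kernel $(\Pi\otimes\Pi)\Xi$ has a spectral decomposition $\sum_i\zeta_i\varphi_i\otimes\varphi_i$ in $L^2(\gamma)$, with nonzero eigenvalues $\zeta_1\ge\zeta_2\ge\cdots$.

**Lemma A.1.** *For large $M,N$, the following hold with probability at least $1-\epsilon$, with constants independent of $\sigma\le1$.*

- **(E1)** *$\|\Xi h\|\lesssim\|h\|_*$ for all $h$.*
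- **(E2)** *$|\hat{\mathbb E}F-\mathbb EF|\lesssim M^{-1/2}\max_{|\alpha|<J}(\mathbb E|\partial^\alpha F|^2)^{1/2}$, simultaneously for all $F\in C^{J-1}(\mathbb R^{K+d})$ for which the right side is finite.*
- **(E3)** *$\|f_0\|_*\lesssim\sigma$. Some polynomial $D^0:\mathbb R^d\to\mathbb R^K$ satisfies $\|D^0\|_\sigma^{2K}\lesssim\sqrt\kappa$ and $\|f_0-\langle D^0,\cdot\rangle_\sigma\|_*\lesssim\lambda^{-2}$.*
- **(E4)** *$\zeta_K\gtrsim1$. The smallest singular values of $X_0$ and of $(f_0[\varphi_1],\dots,f_0[\varphi_K])$ are $\gtrsim\sigma$.*

*Proof.* It suffices to obtain each item with probability arbitrarily close to one.

(E1) Each $\partial_v^\alpha\partial_{v'}^{\alpha'}\Xi$ is an empirical process indexed by symmetrized products of the functions $x^\alpha\phi^{(|\alpha|)}(v^\top x)$. Every derivative of $\phi$ is a difference of two bounded monotone functions. By (C1) and (C3) in Appendix C, the expected supremum over $v,v'$ is $O(1)$. Apply Markov's inequality for all $|\alpha|,|\alpha'|\le J$.

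(E2) Expand $F=\sum_\alpha\hat F_\alpha H_\alpha$ in orthonormal Hermite polynomials of $(w/\sigma,v)$. The sum $\sum_\alpha(1+|\alpha|)^{J-1}\hat F_\alpha^2$ is equivalent to the squared Gaussian Sobolev norm of order $J-1$. The expansion converges in that norm, and hence pointwise by Sobolev embedding. By Cauchy–Schwarz, it remains to bound
$$\sum_{\alpha\ne0}(1+|\alpha|)^{1-J}(\hat{\mathbb E}H_\alpha)^2.$$
Its mean is $O(1/M)$, since $J-1>K+d$.

(E3) Now use Hermite polynomials in $v$ alone. We have $f_0[p]=\sum_\alpha f_0[H_\alpha]\hat p_\alpha$ and $\sum_\alpha(1+|\alpha|)^J\hat p_\alpha^2\lesssim\|p\|^2$, and $|f_0[H_\alpha]|^2$ has mean $K\sigma^2$. This gives $\|f_0\|_*\lesssim\sigma$. Since $\langle H_\alpha,p\rangle_\sigma=(1+\sigma^2|\alpha|)\hat p_\alpha$, we take
$$D^0=\sum_{|\alpha|\le n}\frac{f_0[H_\alpha]}{1+\sigma^2|\alpha|}H_\alpha,\qquad n=\lceil\lambda^{1/(24dK)}\rceil.$$
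The mean of $\|D^0\|_\sigma^2$ is $O(n^d)$. The mean squared dual norm of the remainder is $O(n^{d-J})=O(\lambda^{-4})$.

(E4) For $\psi\in L^2(\gamma)$, let $F_\psi(x)=\int\phi(v^\top x)\psi(v)\,d\gamma$. Take any finite number of points $x_i$ in the support of $\mu$, with $x_i\ne\pm x_j$. The functions $v\mapsto\phi(v^\top x_i)$ are linearly independent, as one sees by restricting to a generic line and comparing the poles nearest the origin. So the continuous functions $F_\psi$ form an infinite-dimensional subspace of $L^2(\mu)$.

We can therefore choose $\psi_1,\psi_2,\dots$ orthogonal to $\ell$ such that the $F_i=F_{\psi_i}$ are pairwise orthogonal in every $L^2(\mu_z)$ and satisfy $\sum_z\pi_z(\mathbb E_{\mu_z}F_i^2)^2=1$. Each $F_i$ has mean zero in every class, and
$$\iint\Xi\,\psi_i\psi_j\,d\gamma\,d\gamma=\frac1{2\sqrt N}\sum_n\big(F_i(x_n)F_j(x_n^+)+F_j(x_n)F_i(x_n^+)\big).$$
For $i\le j$, these entries are uncorrelated. Their variance is $1$ on the diagonal and at most $1/2$ off it. In the Gaussian limit, disjoint $K\times K$ diagonal blocks are independent, and each is $\succ I$ with probability bounded below in terms of $K$. Fix sufficiently many blocks. For large $N$, one of them is $\succ I$ with the required probability, and the min–max principle gives $\zeta_K\gtrsim1$.

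For $i\le K$, (E1) and the eigenvalue equation give $\|\varphi_i\|\lesssim1$. By (E2), the empirical Gram matrices of $(\varphi_i)_{i\le K}$ and of $\ell$ are bounded below. Given the data and the $v_m$, the two matrices in (E4) have independent centered Gaussian rows, whose covariances are $\sigma^2$ times these Gram matrices. The singular value bounds follow. ∎

Note that (E2) implies $|\theta_0|^2\lesssim M$, $\|\Theta_0\|_\infty\lesssim1$, and $\hat{\mathbb E}e^{c|w|}\lesssim1$ for each fixed $c$. It follows that, for every $\theta$,
$$\|f-f_0\|_*\lesssim M^{-1/2}\sum_m\big(|w_m-w_m(0)|+|w_m(0)||v_m-v_m(0)|\big)\lesssim|\theta-\theta_0|.\tag{5}$$
The rest of Appendix A is deterministic.

### A.2 Proof of Lemma 4.2

Choose orthonormal vectors $u_1,\dots,u_k\in\ker X^\top$. By (1),
$$\mathcal L\ge\sum_i(1-u_i^\top Cu_i)^2\ge k-2\nu\sum_i\Xi(u_i^\top f,u_i^\top f).$$
So one of the $u_i$ has the first property. The other two claims follow from (E1), (E3) and (5). ∎

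### A.3 Proof of Lemma 4.3

We may assume $|u|=1$. Regard the path $(q_s)$ as given, and put $\tilde q=(I-uu^\top)q$. Define the vector field
$$V[q](w,v)=M^{-1/2}\big(q(v),\nabla(w^\top q)(v)\big).$$
Let $\Phi_s$ and $\tilde\Phi_s$ be the flows of $V[q_s]$ and $V[\tilde q_s]$. By (2), $\Phi_s$ transports the neurons.

Both flows move $w$ by at most $1$, which already gives $|\dot\theta|\lesssim\|q\|$. The derivatives of $V[q]$ of order less than $J$ are $O(M^{-1/2}\|q\|(1+|w|))$. By Grönwall's inequality, applied order by order, the derivatives of both flows of orders $1,\dots,J-1$ are at most $e^{O(1+|w|)}$. Also $|\Phi_t-\mathrm{id}|\lesssim\eta_t(1+|w|)$.

To compare the two flows, integrate by parts:
$$\int_0^tV[uu^\top q_s](\Phi_s)\,ds=V[uu^\top Q_t](\Phi_t)-\int_0^t\nabla V[uu^\top Q_s](\Phi_s)\,V[q_s](\Phi_s)\,ds.$$
The right side is $O(M^{-1/2}b_t(u)(1+|w|)^2)$. Grönwall's inequality then gives
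$$|\Phi_t-\tilde\Phi_t|\le M^{-1/2}b_t(u)\,e^{O(1+|w|)}.$$

Suppose $F$ and its derivatives of order less than $J$ are $O((1+|w|)^3)$. Since (E2) is uniform, it applies to $F\circ\tilde\Phi_t$, and we obtain
$$\hat{\mathbb E}[F\circ\Phi_t]=\mathbb EF+O(\eta_t),\qquad\hat{\mathbb E}[F\circ\Phi_t]=\mathbb E[F\circ\tilde\Phi_t]+O(M^{-1/2}b_t(u)).\tag{6}$$

Let $\|p\|\le1$. By (2), $u^\top\dot f_s[p]=\mathcal B_s(u^\top q_s,p)+\hat{\mathbb E}[F_s\circ\Phi_s]$, where
$$\mathcal B_s(p',p)=\hat{\mathbb E}\big[\big(p'p+(u^\top w)^2\nabla p'\cdot\nabla p\big)\circ\Phi_s\big],\qquad F_s=(u^\top w)\,\nabla p\cdot\nabla(w^\top\tilde q_s).$$
Under $\tilde\Phi$, the coordinate $u^\top w$ is constant and does not affect the others. It is centered and independent of them, so $\mathbb E[F_s\circ\tilde\Phi_s]=0$. By (6), $\hat{\mathbb E}[F_s\circ\Phi_s]=O(M^{-1/2}b_s(u)\|q_s\|)$, and the bilinear form $\mathcal B_s-\langle\cdot,\cdot\rangle_\sigma$ has norm $O(\eta_s)$. This proves (3).

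The form $\dot{\mathcal B}_s$ has norm $O(M^{-1/2}\|q_s\|)$. Integration by parts gives
$$\int_0^t\mathcal B_s(u^\top q_s,p)\,ds=\mathcal B_t(u^\top Q_t,p)+O(\eta_tb_t(u)),$$
and (4) follows.

Finally, each entry of $\Theta_s(x,x')$ equals $\hat{\mathbb E}[F\circ\Phi_s]$ for some $F$ that is even in $w$. Then $\nabla F\cdot V[q_s]$ is odd in $w$, so it has Gaussian mean zero. By (6), $\|\dot\Theta_s\|_\infty\lesssim\eta_sM^{-1/2}\|q_s\|$. Integrating gives $O(\eta_t^2)$. ∎

### A.4 Proof of Proposition 4.4

In this proof, constants do not depend on $\sigma$. We first choose a constant $\tau$, then take $\sigma$ small, and then take $M,N$ large. If $r=0$, the statements about $X$ are empty.

Let $\Lambda=\langle\ell,\ell^\top\rangle_0\succ0$ and $g=f\circ\Pi$, so that $f=g+X\Lambda^{-1}\langle\ell,\cdot\rangle_0$. Define $\mathcal Th=\langle\Pi\Xi h,\cdot\rangle_0$, which is a bounded operator by (E1).

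**Part 1. Choice of $t_0$.** Put $\bar g=e^{4\tau\mathcal T}g_0$. Since $\zeta e^{8\tau\zeta}\ge\zeta$ for every real $\zeta$,
$$\Xi(\bar g,\bar g)=\sum_i\zeta_ie^{8\tau\zeta_i}f_0[\varphi_i]f_0[\varphi_i]^\top\succeq\Xi(g_0,g_0)+8\tau\zeta_K^2\sum_{i\le K}f_0[\varphi_i]f_0[\varphi_i]^\top.$$
The first term on the right is $O(\sigma^2)$. By (E4), we can fix $\tau$ so that $\Xi(\bar g,\bar g)\succeq\sigma^2I$. Set $t_0=\tau/\nu$.

**Part 2. The shared features are learned first.** Let $s_i$ be the singular values of $X$, and let $s_*\asymp\sigma$ be the smallest of them at time zero. Consider the largest initial subinterval of $[0,t_0]$ on which
$$s_*/2\le s_i\le2,\qquad\|g\|_*\le1,\qquad a_t\le M^{1/4}.$$
There $\|f\|_*\lesssim1$. Put $Y=(I-XX^\top)X$. Then $AX=Y+O(\nu)$ and $\|q\|\lesssim|Y|+\nu$. By (3), $\dot f=\langle q,\cdot\rangle_0+O(\sigma^2\|q\|)$. Hence
$$\dot X=4Y\Lambda+O(\nu+\sigma^2|Y|),\qquad\dot g=4\nu A\mathcal Tg+O\big(\sigma^2(|Y|+\nu)\big).\tag{7}$$
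In particular,
$$\dot s_i=4\Lambda_is_i(1-s_i^2)+O(\nu+\sigma^2|Y|),$$
where $\Lambda_i\asymp1$ is a Rayleigh quotient of $\Lambda$. So $\Sigma=\sum_i|1-s_i|$ satisfies $\dot\Sigma\le-c|Y|+O(\nu)$ almost everywhere, for some constant $c>0$.

Integrating gives $\int|Y|\lesssim1$, and so $a_t\lesssim1$. By (7) and Grönwall's inequality, $\|g\|_*\lesssim\sigma$. When $s_i\le1/2$ or $s_i\ge3/2$, the drift of $s_i$ dominates the $O(\nu)$ term. Thus $s_*-O(\sigma^2)\le s_i\le3/2+O(\sigma^2)$. All the assumed bounds improve, so the interval is the whole of $[0,t_0]$.

Since $|Y|\gtrsim\sigma\Sigma$, we also get $\Sigma\lesssim\nu/\sigma$ for $t\ge\nu^{-1/2}$.

**Part 3. The surplus directions barely rotate.** Let $P_t$ be the orthogonal projection onto $\ker X_t^\top$. Then $Pf=Pg$ and $PC=\nu\,\Xi(Pg,f)$, so
$$Pq=4\nu\,\Xi Pg-4\nu\,\Xi(Pg,f)Bf=O(\nu\sigma).$$
Therefore
$$|\dot P|\lesssim\frac{|P\dot X|}{\min_is_i}\lesssim\frac{\nu\sigma+\sigma^2\|q\|}{\min_is_i}.$$
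The denominator is always $\gtrsim\sigma$, and it is at least $1/2$ after time $\nu^{-1/2}$. Hence $|P_t-P_0|\lesssim\sigma$. For $t\ge\nu^{-1/2}$, it follows that
$$A_t=P_t+O(\nu/\sigma)=P_0+O(\sigma).$$

By (7), $P_0\dot g=4\nu\mathcal TP_0g$ up to an error whose integral over $[0,t_0]$ is $O(\sigma^2)$. Duhamel's formula gives $P_0g_{t_0}=P_0\bar g+O(\sigma^2)$. The same holds with $P=P_{t_0}$ in place of $P_0$. At time $t_0$, then,
$$PCP=\nu\big(P\,\Xi(\bar g,\bar g)P+O(\sigma^3)\big),\qquad\text{so}\qquad\tfrac12\nu\sigma^2P\preceq PCP\preceq O(\nu)P.$$
Since $C=I-P+O(\nu/\sigma)$, the $k$ small eigenvalues of $C$ agree with those of this compression up to $O(\nu^2/\sigma^2)$. The other $r$ are $1+O(\nu/\sigma)$. For fixed $\sigma$, this also gives $k-\mathcal L(t_0)\asymp\nu$. ∎

### A.5 Proof of Proposition 4.5

From now on, constants may depend on $\sigma$. Let $\hat\ell$ be a $\langle\cdot,\cdot\rangle_\sigma$-orthonormal basis of the span of $\ell$, and let $p^\perp$ be the component of $p$ orthogonal to that span.

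For $t\ge t_0$ we have $\mathcal L\le k$, so $C=O(1)$. By (1) and (E1), there is a constant $\Omega\ge1$ such that
$$|u^\top f[\hat\ell^\top]|^2\le\Omega|u|^2+O(\nu)\|u^\top f\|_*^2.\tag{8}$$
Define
$$D_t=(D^0+Q_t)^\perp,\qquad G_t=\Omega I+\langle D_t,D_t^\top\rangle_\sigma,\qquad|u|_t^2=u^\top G_tu.$$
By (E3) and Proposition 4.4, $\det G_{t_0}\lesssim\sqrt\kappa$. We show that, on $[t_0,t_1)$,
$$\nu G_s\preceq\kappa C_s,\qquad b_s(u)\le\kappa^2\lambda|u|_s\ \text{ for all }u,\qquad\eta_s\le\kappa^{-3}\lambda^{-2}.\tag{9}$$
At $t_0$, each inequality holds with an extra factor $o(1)$ on the right, as $N\to\infty$. Assume (9) on $[t_0,t]$. By continuity, it suffices to recover that extra factor at time $t$.

By Rellich's theorem, the analytic family $C$ has analytic eigenvalues $c_j$ and orthonormal eigenvectors $u_j$. The $c_j$ are positive by (9). Put
$$p_j=B(u_j^\top f),\qquad\beta_j=\|p_j\|_\sigma/\sqrt{c_j}.$$
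Then $f[p_j]=c_ju_j$ and $q=4\sum_j(1-c_j)u_jp_j$.

**Part 1. A Cauchy–Schwarz inequality.** Let $e=f-\langle D^0+Q,\cdot\rangle_\sigma$. By (E3), (4) and (9), $\|u^\top e\|_*\lesssim|u|_t/(\kappa\lambda)$. For any $p$,
$$u^\top f[p]=u^\top f[\hat\ell^\top]\langle\hat\ell,p\rangle_\sigma+\langle u^\top D,p^\perp\rangle_\sigma+u^\top e[p^\perp].$$
Apply Cauchy–Schwarz to the first two terms, and use (8). Taking the supremum over $\|p\|\le1$ gives $\|u^\top f\|_*\lesssim|u|_t$. Substituting this back gives
$$|u^\top f[p]|\le|u|_t\Big((1+O(\nu))\|p\|_\sigma+O\big(\tfrac1{\kappa\lambda}\big)\|p^\perp\|\Big).\tag{10}$$

Next, $p_j^\perp=\nu(\Xi\,u_j^\top f)^\perp$, so $\|p_j^\perp\|\lesssim\nu|u_j|_t\le\sqrt{\nu\kappa c_j}$. The first inequality in (9) gives $\sqrt{c_j}\,|G^{-1/2}u_j|\ge\sqrt{\nu/\kappa}$. Take $p=p_j$ and $u=G^{-1}u_j$ in (10). The error term can be absorbed into the left side, which yields
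$$\sqrt{\nu/\kappa}\le\sqrt{c_j}\,|G^{-1/2}u_j|\le(1+O(\lambda^{-1}))\beta_j.\tag{11}$$
All norms on the span of $\ell$ are equivalent. Hence $\|p_j\|\lesssim\kappa\|p_j\|_\sigma$, and $\|q\|\lesssim\kappa\|q\|_\sigma$, where $\|q\|_\sigma^2=\sum_i\|q_i\|_\sigma^2$.

Choose $\rho\asymp\sqrt{\nu\kappa}$ such that $\|p_j^\perp\|_\sigma\le\rho\sqrt{c_j}$, and define
$$\chi_j=|1-c_j|\,\beta_j\min(\beta_j,\rho),\qquad\chi=\sum_j\chi_j.$$
By (11),
$$|1-c_j|\,\beta_j\rho\lesssim\kappa\chi_j,\qquad\rho^2\sqrt{\mathcal L}\lesssim\kappa^2\chi.\tag{12}$$

**Part 2. Path length.** By (2) and (3), $|\dot\theta|^2=\|q\|_\sigma^2+O(\eta_t\|q\|^2)\asymp\|q\|_\sigma^2$. In particular, $\|q\|\lesssim\kappa|\dot\theta|$. For $c>0$ we have $\operatorname{dist}((1-c)^2,\mathbb Z)\le8c(1-c)^2$. Together with (11), this gives
$$-\dot{\mathcal L}=|\dot\theta|^2\gtrsim\frac\nu\kappa\sum_jc_j(1-c_j)^2\gtrsim\frac\nu\kappa\operatorname{dist}(\mathcal L,\mathbb Z).\tag{13}$$
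Therefore
$$a_t-a_{t_0}\lesssim\kappa\sqrt{\frac\kappa\nu}\int_{\mathcal L(t)}^{\mathcal L(t_0)}\frac{dy}{\sqrt{\operatorname{dist}(y,\mathbb Z)}}\lesssim\kappa^{3/2}\sqrt{\frac{\mathcal L(t_0)-\mathcal L(t)}\nu}.$$
This is the claimed bound on $a_t$. For $t<t_1$ it gives $\eta_t\lesssim\kappa^{3/2}\lambda^{-5/2}=o(\kappa^{-3}\lambda^{-2})$, which improves the third inequality in (9).

**Part 3. The eigenvalues of $C$.** We have $\dot c_j=2u_j^\top\dot f[p_j]$. By (9), $b_t(u_j)\le\kappa^2\lambda\sqrt{\kappa c_j/\nu}$. So (3) gives
$$\frac{\dot c_j}{c_j}=8(1+O(\lambda^{-1}))(1-c_j)\beta_j^2+O(\Upsilon|\dot\theta|\beta_j),\qquad\Upsilon=\frac{\kappa^{9/2}\lambda}{\sqrt{\nu M}}.$$
The loss is positive at all finite times, since the flow cannot reach an equilibrium. Put
$$\delta=\frac1{\kappa^2\lambda},\qquad\omega_j=\sqrt{\log^2c_j+\delta^2\mathcal L},\qquad\vartheta_j=\frac{|\log c_j|}{\omega_j}.$$
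Treating $c_j\le1/2$ and $c_j>1/2$ separately shows that $\vartheta_j\lesssim|1-c_j|/(\delta\sqrt{\mathcal L})$. The loss decreases, and $\log c_j$ has the opposite sign to $1-c_j$. Applying the AM–GM inequality to the error term, we get
$$\dot\omega_j\le-8(1-O(\lambda^{-1}))\,\vartheta_j|1-c_j|\beta_j^2+O\Big(\frac{\lambda\Upsilon^2}\delta\cdot\frac{-\dot{\mathcal L}}{\sqrt{\mathcal L}}\Big).\tag{14}$$
Since $\mathcal L(t_0)\ge1/2$ and $t<t_1$, the last term has integral $O(\lambda\Upsilon^2\delta^{-1}\nu M\lambda^{-5})=O(\kappa^{11}/\lambda)=O(1)$.

For $\beta\ge0$ and $\vartheta\in(0,1]$,
$$\beta\min(\beta,\rho)-\vartheta\beta^2\le\rho^2(1-\vartheta)/\vartheta.$$
Indeed, the left side is at most $(1-\vartheta)\beta\rho$, and it is nonpositive for $\beta\ge\rho/\vartheta$. We also have $|1-c_j|\lesssim|\log c_j|$, because $c_j=O(1)$. With (12), this gives
$$\chi_j-\vartheta_j|1-c_j|\beta_j^2\lesssim\rho^2\delta\sqrt{\mathcal L}\lesssim\chi/\lambda.$$

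Now sum (14) over $j$ and integrate. By Proposition 4.4, $\sum_j\omega_j(t_0)=k\log(1/\nu)+O(1)$. We first obtain $\int_{t_0}^t\chi\lesssim\lambda$, so all the relative errors $O(\lambda^{-1})$ contribute $O(1)$. Since $\omega_j\ge-\log c_j$, we then obtain
$$8\int_{t_0}^t\chi\,ds\le\log(\nu^{-k}\det C_t)+O(1).\tag{15}$$

**Part 4. The determinant.** Let $S=G^{-1/2}\dot GG^{-1/2}$. We have $\dot D=4\sum_j(1-c_j)u_jp_j^\perp$, and $|G^{-1/2}\langle D,p\rangle_\sigma|\le\|p\|_\sigma$ for every $p$. By (11), the nuclear norm of $S$ satisfies
$$\|S\|_{\rm nuc}\le8\sum_j|1-c_j|\,|G^{-1/2}u_j|\,\|p_j^\perp\|_\sigma\le8(1+O(\lambda^{-1}))\chi.$$
Let $S_-\succeq0$ be the negative part of $S$, and put $U=\int_{t_0}^t\operatorname{tr}S_-\,ds$. Since $\|S\|_{\rm nuc}=\frac d{ds}\log\det G+2\operatorname{tr}S_-$, inequality (15) yields
$$e^{2U}\lesssim\sqrt\kappa\;\nu^{-k}\det(G_t^{-1}C_t).$$

Let $\varrho_1\ge\dots\ge\varrho_K>0$ be the eigenvalues of $G_t^{-1}C_t$. We know that $u^\top Cu\lesssim|u|_t^2$ for all $u$, and that $u^\top Cu\lesssim\nu|u|_t^2$ on $\ker X^\top$. Hence $\varrho_1\lesssim1$ and $\varrho_{r+1}\lesssim\nu$. It follows that
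$$1\le e^{2U}\lesssim\sqrt\kappa\,\varrho_K/\nu\lesssim\sqrt\kappa.$$
So $\nu G_t\preceq O(\sqrt\kappa)\,C_t$, which improves the first inequality in (9). Moreover, $\frac d{ds}\log|u|_s^2\ge-\operatorname{tr}S_-$, and thus
$$|u|_s\lesssim\kappa^{1/8}|u|_t\qquad(t_0\le s\le t).\tag{16}$$

**Part 5. Directional displacement.** We have $|u^\top u_j|\le|u|_s|G_s^{-1/2}u_j|$. With (11) and (12), this gives $\|u^\top q_s^\perp\|\lesssim\kappa\chi|u|_s$. Using (16), $\int\chi\lesssim\lambda$ and $a_{t_0}\lesssim1$, we find
$$\sup_{s\le t}\|u^\top Q_s^\perp\|\lesssim\kappa^{9/8}\lambda|u|_t.$$
The remaining component of $u^\top Q_s$ is $O(|u|)$ for $s\le t_0$. For $s\ge t_0$, (4) and (9) give
$$\langle u^\top Q_s,\hat\ell^\top\rangle_\sigma=u^\top(f_s-f_0)[\hat\ell^\top]+O(\eta_sb_s(u))=O(|u|_s).$$
Hence $b_t(u)\lesssim\kappa^{9/8}\lambda|u|_t$, which improves the second inequality in (9).

So (9) holds on all of $[t_0,t_1)$. It implies $c_j\ge\nu/\kappa$, and then (13) gives $-\dot{\mathcal L}\gtrsim(\nu/\kappa)^2\mathcal L$. If $t_1=\infty$, the loss tends to zero. ∎

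### A.6 Proof of Theorem 4.1

**(a)** Here $K\nu M\lambda^{-5}\ge K\ge\mathcal L(t_0)$, so $t_1=\infty$. By Proposition 4.5, $\mathcal L\to0$ and $a_\infty\lesssim\lambda^{1/8}N^{1/4}$. Lemma 4.3 gives both upper bounds, and finite path length gives convergence. Lemma 4.2 gives the lower bound.

**(b)** Put $\Delta=k-\mathcal L$. If $M\ge\lambda^5$, then $t_1$ is finite. Otherwise the loss would tend to zero while decreasing by only $o(1)$. If $M<\lambda^5$, set $t_1=t_0$. In both cases,
$$\nu M\lambda^{-5}\lesssim\Delta(t_1)<\tfrac12,\qquad|\theta_{t_1}|\lesssim\sqrt M.$$

From here on we use no linearization. For real $c$, write $y=|c(1-c)|$. Then $\operatorname{dist}((1-c)^2,\mathbb Z)\le2y+4y^2$, as one checks by comparing with $1$ when $c\le1/2$ and with $0$ otherwise. Let $\mathcal S=\|AC\|_{\rm nuc}$. Summing over the eigenvalues of $C$ shows that, while $0<\Delta\le1/2$,
$$\Delta\le2\mathcal S+4\mathcal S^2,\qquad\text{and hence}\qquad2\mathcal S\ge\frac\Delta{1+\Delta}.$$

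By (2), $\sum_m\dot w_mw_m^\top=4AC$, so $4\mathcal S\le|\dot\theta||\theta|$. Let $R_t=|\theta_{t_1}|+\int_{t_1}^t|\dot\theta|$, which is at least $|\theta_t|$. Then
$$|\dot\theta|\ge\frac{2\Delta}{(1+\Delta)R},\qquad\dot\Delta=|\dot\theta|^2\ge\frac{2\Delta}{1+\Delta}\cdot\frac{\dot R}R.$$
So $\log\Delta+\Delta-2\log R$ is nondecreasing. As long as $\Delta\le1/2$, this gives
$$|\theta_t|^2\le R_t^2\lesssim M/\Delta(t_1)\lesssim\lambda^5/\nu.$$
In particular $|\dot\theta|$ is bounded below, and $\Delta$ reaches $1/2$ at a finite time $T$.

At time $T$, Lemma 4.2 and the last display give
$$\frac1M\sum_m|w_m|\ge\frac{\|f\|_*}{\sqrt M}\gtrsim\frac1{\sqrt{\nu M}},\qquad1+\frac1M\sum_m|v_m|\lesssim\sqrt{\frac{\lambda^5}{\nu M}}.$$
The band $\{x:|v^\top x|\le1\}$ has uniform measure $\gtrsim1/(1+|v|)$ on the sphere, and $\phi'(v^\top x)\gtrsim1$ on it. Averaging $\operatorname{tr}\Theta_T(x,x)$ over the sphere and applying Cauchy–Schwarz, we conclude that
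$$\|\Theta_T\|_\infty\gtrsim\frac1M\sum_m\frac{|w_m|^2}{1+|v_m|}\ge\frac{\big(\frac1M\sum_m|w_m|\big)^2}{1+\frac1M\sum_m|v_m|}\gtrsim\frac1{\sqrt{\nu M\lambda^5}}.\qquad∎$$

## B PROOF OF COROLLARY 6.1

By Theorem 4.1(a) and (5), $\|f\|_*^2\lesssim\lambda/\nu$. Since $C=I$, equation (1) bounds the numerator:
$$\mathbb Ef(x)^\top f(x^+)=|X|^2=K-\nu\operatorname{tr}\Xi(f,f)\lesssim\lambda.$$
For the denominator, take $u$ from Lemma 4.2 and put $h_*=u^\top f/\|u^\top f\|_*$. Then $\Xi(h_*,h_*)\gtrsim1/\lambda$.

Let $\mathcal H$ be the class of scalar tanh networks with $\|h\|_*\le1$. By Hahn–Banach, on every finite set of inputs it lies in the closed symmetric convex hull of the functions $x^\alpha\phi^{(|\alpha|)}(v^\top x)$ with $|\alpha|\le J$. By (C1) and (C2), the products $h(x)h(x^+)$ with $h\in\mathcal H$ satisfy the entropy condition of (C3) for some $\beta\in(0,1)$. Their empirical process is $\Xi(h,h)$. With $\delta=\lambda^{-2/\beta}$, we get
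$$\mathbb E\sup\{|\Xi(h,h)|:\ h\in\mathcal H,\ \|h\|_{L^2(\mu)}\le\delta\}\lesssim\delta^\beta+\nu\delta^{2\beta-2}\lesssim\lambda^{-2}.$$
By Markov's inequality, the supremum is at most $\lambda^{-3/2}$ with probability $1-o(1)$. On that event, $\|h_*\|_{L^2(\mu)}>\delta$. Hence $\mathbb E|f(x)|^2\ge\delta^2\|u^\top f\|_*^2\gtrsim\sqrt N\,\lambda^{-4/\beta}$. ∎

## C TECHNICAL RESULTS

Let $\mathcal F$ be a uniformly bounded, pointwise separable class of functions. Let $\mathcal N(\varepsilon)$ be the supremum of its $L^2$ covering numbers over finitely supported probability measures. Let $\mathbb G_N=\sqrt N(P_N-P)$ be the empirical process. The numbered references in (C1) and (C2) are to van der Vaart and Wellner (1996).

**(C1)** If $\varphi$ is bounded and monotone, the class $\{x\mapsto\varphi(v^\top x):v\in\mathbb R^d\}$ has $\mathcal N(\varepsilon)\lesssim\varepsilon^{-V}$ for some finite $V$ (Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Such polynomial bounds are preserved under finite unions, sums and products of bounded classes.

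**(C2)** If $\mathcal N(\varepsilon)\lesssim\varepsilon^{-V}$, the closed symmetric convex hull of $\mathcal F$ has $\log\mathcal N(\varepsilon)\lesssim\varepsilon^{-2V/(V+2)}$ (Theorem 2.6.9).

**(C3)** Suppose that $\log\mathcal N(\varepsilon)\lesssim\varepsilon^{2\beta-2}$ for some $\beta\in(0,1)$, and that every member of $\mathcal F$ has $L^2(P)$ norm $\lesssim\delta\le1$. Then
$$\mathbb E\sup_{\mathcal F}|\mathbb G_N|\lesssim\delta^\beta+N^{-1/2}\delta^{2\beta-2}$$
(van der Vaart and Wellner, 2011, Theorem 2.1).
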